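\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\name}{\textsc{NAGL}\xspace}
\newcommand{\lcal}{\mathcal{L}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tw}{tw}

\title{Neighborhood-Aware Graph Labeling by Telescoping Regrets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Neighborhood-Aware Graph Labeling (\name) problem asks for a labeling of an $n$-vertex graph $G$ with $L$ labels that maximizes a sum of rewards, one per closed neighborhood.
Shahverdikondori, Elahi, Thiran, and Kiyavash showed that, given a width-$t$ tree decomposition of $G^2$, it can be solved with $O(n\cdot t\cdot L^{t+1})$ operations and reward evaluations, and that for fixed $L\ge2$ a smaller base would falsify SETH.
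We give a short, self-contained proof of this characterization, including its space bounds.
The gap between a labeling and the optimum telescopes into one \emph{regret} per vertex, and a single lemma shows that each regret depends on one bag and can be computed from the later regrets.
The argument has no node types, no assignment of rewards to bags or buckets, and no sequence of reduced instances.
For the lower bound we shorten the original reduction and state it for CNF formulas of unbounded clause width.
\end{abstract}

\section{Introduction}

When an objective is a sum of overlapping local terms, exact algorithms usually divide the terms among subproblems and then combine the answers.
Much of the correctness proof is spent checking that each term is counted once and that the partial solutions fit together.

In this work, we avoid these checks for the Neighborhood-Aware Graph Labeling (\name) problem.
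Every vertex $v$ of a graph $G$ takes one of $L$ labels and earns a reward $f_v$ determined by the labels on its closed neighborhood, and the total reward $F$ is to be maximized.
Shahverdikondori, Elahi, Thiran, and Kiyavash~\cite{source} introduced \name as the optimization step of bandit algorithms with network interference.
Their main result determines its exact complexity in terms of the squared graph $G^2$.
Given a width-$t$ tree decomposition of $G^2$, time $O(n\cdot t\cdot L^{t+1})$ suffices~\cite[Theorem~14]{source}, and under the Strong Exponential Time Hypothesis (SETH) the base $L$ cannot be lowered~\cite[Theorem~9]{source}.

Most of their proof concerns the upper bound.
It assigns each reward to a bag and verifies a recurrence at the four node types of a nice decomposition.
The shortest earlier route that we know is variable elimination~\cite{BB72,Dechter96}.
It places each reward in a bucket and repeatedly replaces a bucket by a new function.
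One then proves that the reduced instances keep the optimum, that the new functions have few variables, and that back-substitution recovers an optimal labeling.

We instead define the tables directly from $F$.
Label the vertices one at a time, and call the drop in the best attainable total at step $u$ the \emph{regret} $r_u$.
By definition the regrets add up to $\OPT-F$, so a labeling with no regret is optimal.
Since $r_u$ is a difference, all terms that do not involve $u$ cancel from it.
This one observation shows both that $r_u$ has a small table and how to fill that table.

Appendix~\ref{app:related} credits the classical ideas behind the argument, and Appendix~\ref{app:proofs} contains the routine accounting of time and space.

\medskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item We prove the upper bound of~\cite{source}, for a given tree decomposition and with the same time and space bounds, from one short lemma (Lemma~\ref{lem:regret} and Theorem~\ref{thm:upper}).
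This is where the simplification lies.
It removes the whole case analysis of~\cite{source}.
The saving over variable elimination, which is already short, is smaller: the buckets and the reduced instances disappear, and optimality is read off a telescoping sum.
\item We prove the matching conditional lower bound for each fixed $L\ge2$ (Theorem~\ref{thm:lower}).
The reduction is that of~\cite{source} with its case distinctions removed, and we claim no new idea for it.
We state it for unbounded clause width, so that it remains informative after the recently reported refutations of ETH (see~\cite{MIT26,AfterETH}), which we do not use.
\end{itemize}

\section{Preliminaries and problem setup}
\label{sec:setup}

Let $G=(V,E)$ have $n$ vertices, let $N[v]$ consist of $v$ and its neighbors, and take the labels to be $\lcal=\{0,\ldots,L-1\}$ with $L\ge2$.
An instance of \name specifies a reward $f_v:\lcal^{N[v]}\to\mathbb{R}$ for each $v$, with no restriction on sign.
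We regard a function of some of the labels as a function of the whole labeling $x\in\lcal^V$, and put
\[
F\coloneqq\sum_{v\in V}f_v,\qquad \OPT\coloneqq\max_{x\in\lcal^V}F(x).
\]
A function $g$ \emph{depends on} $x_u$ if changing $x_u$ alone can change its value.
We write $\max_{x_u}g$ for the function obtained by maximizing over $x_u$ with all other labels held fixed.

The model is that of~\cite{source}: rewards have succinct descriptions that can be evaluated in polynomial time, and their values have polynomially many bits.
As there, upper bounds charge one unit for an evaluation, an arithmetic operation, or a stored number.

\begin{definition}[Squared graph and treewidth]
Two distinct vertices are adjacent in $G^2$ when some $N[v]$ contains both.
A \emph{tree decomposition} of $G^2$ is a rooted tree $T$ with node set $I$ and bags $X_i\subseteq V$ for $i\in I$, such that vertices adjacent in $G^2$ share a bag and the bags containing any one vertex form a nonempty connected subtree.
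Its \emph{width} is $\max_i|X_i|-1$, and $\tw(G^2)$ is the least possible width.
\end{definition}

The algorithm of~\cite{source} takes a \emph{nice} decomposition.
We use niceness only for the space bounds, and only through two of its properties: the root bag is empty, and every other bag has at most one vertex that its parent's bag lacks.

\section{Computational hardness of \name}

SETH~\cite{IP01} is the statement that no single $\delta>0$ allows $k$-\textsc{SAT} on $N$ variables to be decided in time $(2-\delta)^N N^{O(1)}$ for every fixed $k$.

\begin{theorem}[Lower bound on stars]
\label{thm:lower}
Fix $L\ge2$ and $0<\varepsilon<L$.
Suppose that \name with $L$ labels, restricted to stars with rewards in $\{0,1\}$, can be solved in time $(L-\varepsilon)^{\tw(G^2)}\cdot s^{O(1)}$, where $s\ge n$ is the size of the instance.
Then, for some $\delta>0$, satisfiability of arbitrary CNF formulas $\varphi$ on $N$ variables can be decided in time $(2-\delta)^N|\varphi|^{O(1)}$.
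In particular, SETH rules out time $(L-\varepsilon)^{\tw(G^2)}\cdot n^{O(1)}$ on these instances.
\end{theorem}

\begin{proof}
Let $t$ be the least integer with $L^t\ge2^N$, and let $G$ be the star with leaves $1,\ldots,t$, so that $\tw(G^2)\le t$.
The leaves earn $0$.
The center earns the truth value of $\varphi$ on the $N$ lowest bits of $\sum_{i=1}^t x_iL^{i-1}$, a rule that can be written down and evaluated in polynomial time.
Every truth assignment occurs, so $\OPT=1$ exactly when $\varphi$ is satisfiable.

Choose $\gamma\in(0,1)$ with $L-\varepsilon\le L^\gamma$.
Since $L^t<L\cdot2^N$, the instance is solved in time
$L^{\gamma t}|\varphi|^{O(1)}\le L\cdot2^{\gamma N}|\varphi|^{O(1)}$, so we may take $\delta=2-2^\gamma$.
For the last claim, note that for fixed $k$ a $k$-CNF formula without repeated clauses has size polynomial in $N$.
\end{proof}

\section{Algorithm and upper bound}

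Fix a tree decomposition of $G^2$ of width at most $t$, where $t\ge1$.

\subsection{Preliminaries: vertex order and regrets}

Traverse $T$ in preorder and name the vertices $1,\ldots,n$ in order of first appearance, breaking ties arbitrarily.
The node $\tau(u)$ at which $u$ first appears is the topmost node whose bag contains $u$.
Put $B_u\coloneqq X_{\tau(u)}\cap\{1,\ldots,u\}$.
We have the usual running intersection property:
\begin{equation}
\label{eq:rip}
\text{if $z\le u$ and some bag $X_i$ contains both $z$ and $u$, then $z\in B_u$.}
\end{equation}
Indeed, $i$ is at or below $\tau(u)$ and $\tau(z)$ is not strictly below $\tau(u)$.
So $\tau(u)$ lies on the path from $i$ to $\tau(z)$, all of whose bags contain $z$.

For $0\le u\le n$, let $F_u(x)$ be the largest total reward of a labeling that begins with $x_1,\ldots,x_u$.
Thus $F_0=\OPT$ and $F_n=F$.
The \emph{regret} of vertex $u$ is
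\[
r_u\;\coloneqq\;F_{u-1}-F_u\;=\;\Bigl(\max_{x_u}F_u\Bigr)-F_u .
\]
The regrets telescope:
\begin{equation}
\label{eq:tel}
F_u\;=\;\sum_{v\in V}f_v+\sum_{w>u}r_w\qquad(0\le u\le n).
\end{equation}

\subsection{Exact optimization by regrets}

\begin{lemma}[Regrets are local]
\label{lem:regret}
Each regret $r_u$ depends only on the labels in $B_u$, and
\begin{equation}
\label{eq:rec}
r_u=\Bigl(\max_{x_u}g_u\Bigr)-g_u,
\qquad\text{where}\qquad
g_u\coloneqq\sum_{v\in N[u]}f_v+\sum_{w>u:\;u\in B_w}r_w .
\end{equation}
\end{lemma}

\begin{proof}
Assume the lemma for all $w>u$.
Then $g_u$ includes every term of~\eqref{eq:tel} that depends on $x_u$.
The other terms cancel in $(\max_{x_u}F_u)-F_u$, which gives~\eqref{eq:rec}.

Now suppose that $r_u$ depends on $x_z$.
By the definition of $r_u$ we have $z\le u$.
By~\eqref{eq:rec}, $z$ and $u$ lie in a common set $N[v]$ or $B_w$, hence in a common bag.
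So $z\in B_u$ by~\eqref{eq:rip}.
\end{proof}

\paragraph*{Algorithm}
For each $u$ keep a table $A_u$ indexed by $\lcal^{B_u}$, initially zero.
To \emph{add} a function to $A_u$ is to add its values entry by entry, with all labels outside $B_u$ set to $0$.
\begin{enumerate}
\item For $u=n,\ldots,1$, perform \emph{round} $u$:
\begin{enumerate}
\item add $f_v$ to $A_u$ for each $v\in N[u]$;
\item replace $A_u$ by $(\max_{x_u}A_u)-A_u$;
\item add $A_u$ to $A_z$ for each $z\in B_u\setminus\{u\}$.
\end{enumerate}
\item For $u=1,\ldots,n$, choose $x^\star_u$ so that $A_u(x^\star)=0$.
\end{enumerate}

\begin{theorem}[Upper bound]
\label{thm:upper}
Given an instance of \name and a tree decomposition of $G^2$ of width at most $t$, where $t\ge1$, with $O(nt)$ nodes, the algorithm finds an optimal labeling in time $O(n\cdot t\cdot L^{t+1})$ and space $O(n\cdot L^{t+1})$.
If the decomposition is nice and has height $h$, then $n\le|I|$, and the value $\OPT$ alone can be found in the same time with $O(h\cdot L^{t+1})$ working space.
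\end{theorem}

\begin{proof}
Step~1 evaluates the recurrence~\eqref{eq:rec}, so round $u$ leaves $r_u$ in $A_u$.
Setting the labels outside $B_u$ to $0$ is harmless, because $r_u$ does not depend on them.
In Step~2 the labels on $B_u\setminus\{u\}$ are already chosen, and a maximizing value of $x_u$ makes $r_u$ zero.
All regrets therefore vanish at $x^\star$, and~\eqref{eq:tel} with $u=0$ gives $F(x^\star)=\OPT$.

Applying~\eqref{eq:rip} to the largest vertex of a closed neighborhood shows that $|N[u]|\le t+1$.
Hence each of the $n$ rounds makes $O(t)$ passes over tables with at most $L^{t+1}$ entries, and there are $n$ tables in all.
Appendix~\ref{app:proofs} checks that a pass takes $O(L^{t+1})$ time and proves the claims about nice decompositions.
\end{proof}

\begin{remark}[The total reward suffices]
In~\eqref{eq:rec} we may replace $\sum_{v\in N[u]}f_v$ by $F$, since the extra terms cancel.
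So, given the decomposition, at most $nL^{t+1}$ evaluations of $F$ at labelings fixed in advance determine an optimal labeling, with no access to the individual rewards.
\end{remark}

\subsection{Upper bound and tightness}

The bound $|I|=O(nt)$ is also assumed in the analysis of~\cite{source}, and we need it only to traverse $T$.
Thus Theorem~\ref{thm:upper} contains all of~\cite[Theorem~14]{source}, and Theorem~\ref{thm:lower} contains~\cite[Theorem~9]{source}.
The square of a star is complete, so a single bag is an optimal decomposition, and the lower bound also applies when a decomposition is supplied.
For fixed $L\ge2$, the base $L$ can therefore be lowered only if \textsc{CNF-SAT} has a $(2-\delta)^N|\varphi|^{O(1)}$-time algorithm for some $\delta>0$.

\section{Conclusion and open problems}

Given a tree decomposition of $G^2$, the exact algorithm for \name follows from a telescoping sum and the locality of its terms.
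We have not revisited the approximation results of~\cite{source}, although their planar scheme can call Theorem~\ref{thm:upper} as its exact subroutine.
Our recurrence uses each reward up to $t+1$ times.
This fits within the time bound of~\cite{source}, but it can take a factor $t+1$ more reward evaluations than the $nL^{t+1}$ that suffice for their algorithm or for variable elimination.
Tabulating the rewards beforehand removes the extra evaluations, using $O(nL^{t+1})$ space.
We leave open whether the repeated table additions can also be removed without assigning each term to one place.

\appendix

\section{Further discussion on related work}
\label{app:related}

\paragraph*{Variable elimination}
The closest earlier method is nonserial dynamic programming~\cite{BB72}, also called bucket elimination~\cite{Dechter96}.
For binary variables it appears as the basic algorithm of Hammer and Rudeanu, which works with discrete derivatives and was analyzed on graphs of bounded treewidth by Crama, Hansen, and Jaumard~\cite{CHJ90}.
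From this tradition we take the vertex order, property~\eqref{eq:rip}, and the fact that terms free of $x_u$ can be moved out of $\max_{x_u}$.
If $b_u$ is the sum of the functions in bucket $u$, then $r_u=(\max_{x_u}b_u)-b_u$, so the regrets are not new objects.
The difference is in how they are obtained.
Elimination consumes each function once and keeps track of which functions remain, whereas~\eqref{eq:rec} sums all rewards and later regrets that involve $u$.
We have not seen the treewidth bound derived from this recurrence.

\paragraph*{Reparametrization and telescoping}
Dynamic programming is known to rewrite an objective into a form that can be optimized greedily; see the work on soft arc consistency and reparametrization~\cite{CS04,WJW05,Sav20}.
Identity~\eqref{eq:tel} is the max-plus version of the chain rule for probabilities.
The locality of $r_u$ corresponds to the factorization of a chordal Markov network as a Bayesian network~\cite{KF09}.
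In reinforcement learning $-r_u$ would be called an advantage, and the same telescoping gives the performance difference lemma~\cite{KL02}.

\paragraph*{Hypotheses for the lower bound}
Subexponential algorithms for $k$-\textsc{SAT}, for every fixed $k$, were announced in late 2026; see~\cite{MIT26,AfterETH} for accounts.
They contradict SETH in the fixed-width form used in~\cite{source}.
The corresponding hypothesis for unbounded clause width~\cite{CDL16} is reported to remain open~\cite[Section~1.2]{MIT26}, and Theorem~\ref{thm:lower} needs only that hypothesis.
Kundu et al.\ make the same observation about lower bounds for coloring~\cite[Section~8.3]{AfterETH}.

\section{Omitted proofs: running time and space}
\label{app:proofs}

\paragraph*{Cost of a pass}
Store each table as an array, and read the labels of an entry as the base-$L$ digits of its address; see~\cite{BBL13} for such implementation details.
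Run through $\lcal^{B_u}$ with a base-$L$ counter, which changes $O(1)$ digits per step on average.
Each change alters at most one argument of the function being added, and shifts its address, if it is a table, by a multiple of a precomputed power of $L$.
Matching two vertex lists beforehand costs $O(t^2)=O(L^{t+1})$.
An addition therefore takes $O(L^{t+1})$ time.
So does Step~1(b), which scans twice each group of $L$ entries that differ only in $x_u$.
Traversing $T$ costs $O(t^2)$ per node, and Step~2 costs $O(t+L)$ per vertex.
The total is $O(n\cdot t\cdot L^{t+1})$.
Every table entry is a sum of at most $2n$ rewards and regrets, and a regret is a difference of two values of $F$, so all numbers have polynomially many bits.

\paragraph*{Nice decompositions}
In a nice decomposition, $u$ is the only vertex of $X_{\tau(u)}$ missing from the parent's bag.
Hence $\tau$ is injective, $n\le|I|$, and $B_u=X_{\tau(u)}$.
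Evaluating~\eqref{eq:tel} at the all-zero labeling gives
\[
\OPT=\sum_{u\in V}\bigl(f_u(\mathbf 0)+r_u(\mathbf 0)\bigr),
\]
so $\OPT$ can be accumulated during Step~1, and Step~2 is not needed.

Traverse $T$ depth-first with the children taken in reverse order, so that nodes are left in reverse preorder.
Create $A_u$ on entering $\tau(u)$.
On leaving $\tau(u)$, perform round $u$ and delete $A_u$.
The rounds then occur in the order $n,\ldots,1$, and the numbering need not be stored.
Round $u$ touches only the tables $A_z$ with $z\in X_{\tau(u)}$.
These exist, because $\tau(z)$ lies on the path from the root to $\tau(u)$.
Each node of the current path holds at most one table, together with at most $t+1$ pointers to the tables of the vertices in its bag.
The working space is thus $O(h\cdot L^{t+1})$, which completes the proof of Theorem~\ref{thm:upper}.\qed

\end{document}
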